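# Predictive stochastic complexity for finite-state processes: a short proof by fractional moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weinberger and Feder (1994) showed that a code which re-estimates a finite-state machine before each letter is, on the average, at most a constant longer than the semi-predictive code. We give a short, self-contained proof. The method of types, the analysis of refinements and the large deviations theory of Markov chains are all replaced by one lemma on a fractional moment of the maximized likelihood ratio. The proof also permits a smaller penalty constant.

*AMS Subject Classification:* 62B10, 94A29, 62F12.

*Key words:* Stochastic complexity; finite-state processes; model estimation; fractional moments.

## 1. Introduction

This paper concerns the sequential coding of a finite-state (FS) source whose machine is unknown. When the machine is known, learning the letter probabilities costs $\frac12\log n$ bits per free parameter on a string of length $n$ (Krichevsky and Trofimov, 1981). For an unknown machine, Rissanen (1986a, b) considered two codes. The semi-predictive code inspects the whole string and names the best machine in a header. The predictive code has no header, and encodes each letter with a machine estimated from the preceding ones. Weinberger and Feder (1994) proved that, with a suitably penalized maximum-likelihood estimator, the second code loses only a bounded number of bits on the average.

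Their proof, the only one we know of, separates three kinds of wrong machine. Large machines are excluded by counting types. Refinements of the true machine require merged machines and a second kind of type. The remaining machines require a common refinement and a large deviations theorem of Csiszár et al. (1987). The passage from error probabilities to code lengths is then quoted from Weinberger et al. (1992).

Related work treats other estimators or other codes. Kieffer (1993) and Dębowski (2020) estimate the order of an FS source, but not its machine. Csiszár and Shields (2000) and van Handel (2011) estimate the order of a Markov chain. Weinberger et al. (1994) attain the optimal redundancy by mixing over models instead of selecting one.

Our proof, given in Section 3, studies a single quantity: the moment of order $\gamma<1$ of the ratio of a machine's maximized likelihood to the true likelihood. For a machine with $q$ states, the first moment can be a power of $n$ with exponent proportional to $q$, which the penalty for one extra state cannot absorb. The moment of order $\gamma$ is at most $(K\log n)^q$, however the machine is related to the source. One union bound therefore excludes all machines with too many states. For the finitely many other wrong machines, the same moment is exponentially small.

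The ingredients have precedents. Affinity bounds and fractional powers of the likelihood are used by Barron and Cover (1991), Walker and Hjort (2001) and Zhang (2006). Brinda and Klusowski (2018) sum Gaussian bounds on affinities. For memoryless sources, Agrawal (2020) bounds the same moment uniformly in $n$ by a different argument. Comparing a maximized likelihood with a Dirichlet mixture is standard in order estimation (Liu and Narayan, 1994), as is splitting into dyadic ranges (van Handel, 2011). Our contribution is to combine these devices, state by state, into a bound that holds for every machine. Its scope is discussed in Section 4.

## 2. Finite-state models and their stochastic complexities

Let $A$ be an alphabet of $\alpha\ge2$ letters, and put $r=(\alpha-1)/2$. Logarithms are to base 2. An FS machine is a quadruple $M=(Z,q,g,s_0)$ with state set $Z=\{1,\dots,q\}$, next-state function $g:Z\times A\to Z$ and initial state $s_0$. A string $x_1^n$ drives it through the states $s_i=g(s_{i-1},x_i)$. A parameter $\eta$ attaches a distribution $\eta_s$ on $A$ to each state and defines the process

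$$P_\eta(x_1^n)=\prod_{i=1}^n\eta_{s_{i-1}}(x_i).$$

We write $P_{\eta,s}$ for this process started at $s$.

The source has machine $F=(S,k,f,z_0)$, letter probabilities $p(a|z)$ and law $P$. Started at $z$, it has law $P_z$. The corresponding expectations are $E$ and $E_z$, and $nH_n=E[-\log P(x_1^n)]$. As in Weinberger and Feder (1994), the source is irreducible and $F$ is minimal, meaning that no machine with fewer states generates $P$. Aperiodicity will not be needed.

Throughout, $K$ denotes a constant that may change from one occurrence to the next. It may depend on the source and on the fixed numbers $C$ and $\gamma$ below, but never on $n$, $M$ or the data.

Say that $M$ *has the structure of $F$* if there is a bijection $\sigma:S\to Z$ such that

$$g(\sigma(z),a)=\sigma(f(z,a))\quad\text{whenever }p(a|z)>0.$$

If some such bijection also has $\sigma(z_0)=s_0$, call $M$ a *copy* of $F$. The following is the classical state-equivalence argument, which also underlies Lemma 1 of Weinberger and Feder.

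**Lemma 1.** *If $M$ has at most $k$ states and $P_{\eta,s}=P_z$ for some $\eta,s,z$, then $M$ has the structure of $F$.*

**Proof.** The $k$ processes $P_y$, $y\in S$, are distinct. Otherwise one state could be replaced everywhere by another without changing $P$, contrary to minimality.

For each $y$, condition the identity $P_{\eta,s}=P_z$ on a word of positive probability that leads from $z$ to $y$. This gives a state $\sigma(y)$ with $P_{\eta,\sigma(y)}=P_y$. Thus $\sigma$ is injective, hence bijective, and distinct states of $M$ generate distinct processes. If $p(a|y)>0$, then $g(\sigma(y),a)$ and $\sigma(f(y,a))$ both generate $P_{f(y,a)}$, so they coincide. □

Given $M$ and $x_1^n$, let $n_{sa}$ count the indices $i\le n$ with $s_{i-1}=s$ and $x_i=a$, and let $n_s=\sum_a n_{sa}$. The maximized likelihood is

$$\hat P_M(x_1^n)=\max_\eta P_\eta(x_1^n)=\prod_{s,a}(n_{sa}/n_s)^{n_{sa}}=2^{-n\hat H(x_1^n|M)},$$

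where $\hat H$ is the empirical conditional entropy. Sequential estimation of the parameter defines a process $Q_M$ by

$$Q_M(a|x_1^n)=\frac{n_{sa}+\beta}{n_s+\alpha\beta},\qquad s=s_n.$$

Here $\beta=\frac12$ is the Krichevsky–Trofimov rule and $\beta=1$ is Laplace's rule. With Laplace's rule we assume that all $p(a|z)>0$, as does the bound for that rule quoted by Weinberger and Feder. Without this assumption (10) below is false, since a constant source then costs about $(\alpha-1)\log n$ bits.

List all machines $(Z,q,g,s_0)$ in any order of nondecreasing $q$, and let $j(M)$ be the index of $M$. Relabelled machines are different quadruples and have separate entries. The semi-predictive and predictive complexities are

$$l_{\rm SP}(x_1^n)=\min_M\{-\log Q_M(x_1^n)+\log^*j(M)+c\},\tag{1}$$

$$l_{\rm P}(x_1^n)=-\sum_{i=0}^{n-1}\log Q_{\hat F(i)}(x_{i+1}|x_1^i).\tag{2}$$

In (1), $\log^*j=\log j+\log\log j+\cdots$, with positive terms only, and $c>0$ is a normalizing constant. In (2), $\hat F(i)$ is a machine estimated from $x_1^i$, and $\hat F(0)$ is arbitrary.

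We need two counts of machines. First,

$$j(M)\ge K^{-q}q^{\alpha q}.\tag{3}$$

To see this, put $t=q-1\ge1$. There are $(t-1)!\,t^{(\alpha-1)t-1}$ next-state functions on $t$ states in which the first letter acts as a $t$-cycle and the second letter fixes state 1, and all of them precede $M$. They are irreducible and aperiodic. Hence (3) remains true if the list is restricted to such machines, or to one initial state per next-state function.

Second, put two $q$-state machines in the same *class* if their reachable parts differ only by a relabelling. They then have the same $\hat P_M$, the same $Q_M$ and, up to order, the same counts $n_s$. A reachable part with $t$ states has $t!$ distinct labellings, so the number of classes is at most

$$\sum_{t\le q}t^{\alpha t+1}/t!\le K^qq^{(\alpha-1)q}.\tag{4}$$

Finally, let $\pi$ be the Dirichlet$(\frac12,\dots,\frac12)$ law on distributions over $A$, and let $0<\gamma<1$. Stirling's formula gives the following inequalities for every string $x_1^n$, which we now omit from the notation. The computation is in the Appendix.

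$$Q_F\ge K^{-1}(n+1)^{-rk}P,\tag{5}$$

$$Q_M\le K^q\,\hat P_M\prod_s(n_s+1)^{-r},\tag{6}$$

$$\hat P_M^{\,\gamma}\le K^q\prod_s(n_s+1)^{r}\int P_\eta^{\,\gamma}\,d\pi^{\otimes q}(\eta).\tag{7}$$

## 3. The main result

Weinberger and Feder assume that the initial state is known once the next-state function is given. We use this assumption in the following form: the estimator ranges over a family $\mathcal M$ that contains $F$, and every member of $\mathcal M$ with the structure of $F$ is a copy of $F$. The family is otherwise arbitrary, with no bound on the number of states. If some $p(a|z)$ vanish, machines are compared only on the transitions that can occur, as they must be for the minimal machine to be unique.

**Theorem 1.** *Let $C>(\alpha-1)/(2\alpha)$, and define $l_{\rm P}$ with the estimator*

$$\hat F(i)=\arg\min_{M\in\mathcal M}\Big\{\hat H(x_1^i|M)+\frac{2C\alpha|Z|\log(i+1)}{i}\Big\},\tag{8}$$

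*ties being broken arbitrarily. Then, for every source as in Section 2,*

$$\frac1nE[l_{\rm P}(x_1^n)-l_{\rm SP}(x_1^n)]\le O(n^{-1})\tag{9}$$

*and*

$$\frac1nE[l_{\rm P}(x_1^n)]\le H_n+\frac{(\alpha-1)k}{2n}\log n+O(n^{-1}).\tag{10}$$

The range of $C$ includes the range $C>1+1/(2\alpha)$ of the original theorem. The minus sign printed on the left of (10) in the original is a misprint.

The theorem rests on the next two lemmas. The second is needed because (1) is a minimum over all machines, so comparing $l_{\rm P}$ with the code for $F$ alone does not give (9). Let $P_{\rm error}(n)$ be the probability that $\hat F(n)$ is not a copy of $F$.

**Lemma 2.** *$P_{\rm error}(n)=O(n^{-1-\varepsilon})$ for some $\varepsilon>0$.*

**Lemma 3.** *$E[l_{\rm SP}(x_1^n)]\ge nH_n+rk\log n-O(1)$.*

**Proof of Theorem 1.** If $\hat F(i)$ is a copy of $F$, the corresponding term of (2) equals $-\log Q_F(x_{i+1}|x_1^i)$ almost surely. In every case that term is at most $\log(2i+\alpha)$. Therefore

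$$E[l_{\rm P}]\le E[-\log Q_F]+\sum_{i\ge0}P_{\rm error}(i)\log(2i+\alpha).\tag{11}$$

This reduction is due to Weinberger et al. (1992). The series converges by Lemma 2, so (5) gives (10). Subtracting the bound of Lemma 3 gives (9). □

Put $\lambda=2C\alpha$, so that $\lambda>\alpha-1$. Fix $\gamma<1$ so close to 1 that

$$\gamma\lambda>\alpha-1\qquad\text{and}\qquad\gamma\alpha>\alpha-1.\tag{12}$$

In particular $\gamma>\frac12$. Lemmas 2 and 3 both follow from the next estimate.

**Lemma 4.** (a) *Let $M$ be any machine with $q$ states. For $\nu\in\{1,2,4,\dots\}^Z$, let $B_\nu$ be the event that $\nu_s\le n_s+1<2\nu_s$ for all $s$. Then*

$$E\big[(\hat P_M/P)^\gamma;\,B_\nu\big]\le K^q,\qquad\text{and hence}\qquad E(\hat P_M/P)^\gamma\le(K\log(n+1))^q.$$

(b) *If $M$ has at most $k$ states and does not have the structure of $F$, then $E_z(\hat P_M/P_z)^\gamma$ tends to zero exponentially in $n$, for every $z\in S$.*

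**Proof.** (a) For a distribution $v$ on $A$, put

$$\rho(v)=\max_{z\in S}\sum_a v(a)^\gamma p(a|z)^{1-\gamma}.$$

The weighted arithmetic–geometric mean inequality gives $v^\gamma p^{1-\gamma}\le(2-2\gamma)\sqrt{vp}+(2\gamma-1)v$. Summing over the letters, we get

$$\rho(v)\le1-(1-\gamma)d(v)^2,\qquad d(v)=\min_z\big\|\sqrt v-\sqrt{p(\cdot|z)}\big\|_2 .$$

Under $\pi$, the vector $\sqrt v$ is uniform on the positive part of the unit sphere, which has dimension $2r$. Thus $\pi\{d^2\le y\}\le Ky^r$. For $t>0$ it follows that

$$\int e^{-td^2}d\pi=\int_0^\infty\pi\{d^2\le y/t\}\,e^{-y}\,dy\le Kt^{-r},$$

and so

$$\int\rho^{\,N-1}d\pi\le KN^{-r},\qquad N=1,2,\dots\tag{13}$$

Now fix a parameter $\eta$ with positive entries. Whatever the current states $s$ of $M$ and $z$ of $F$, the numbers $\eta_s(a)^\gamma p(a|z)^{1-\gamma}/\rho(\eta_s)$ sum over $a$ to at most 1. Summing over $x_n$, then over $x_{n-1}$, and so on, we obtain

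$$E\Big[(P_\eta/P)^\gamma\prod_s\rho(\eta_s)^{-n_s}\Big]\le1.$$

Since $\rho\le1$, and $n_s\ge\nu_s-1$ on $B_\nu$, this implies

$$E[(P_\eta/P)^\gamma;B_\nu]\le\prod_s\rho(\eta_s)^{\nu_s-1}.$$

Integrate over $\eta$ and use (7) and (13):

$$E[(\hat P_M/P)^\gamma;B_\nu]\le K^q\prod_s\Big((2\nu_s)^r\int\rho^{\,\nu_s-1}d\pi\Big)\le K^q.$$

At most $(1+\log(n+1))^q$ of the events $B_\nu$ are nonempty, which gives the second bound.

(b) Put

$$b_m(\eta,s,z)=\sum_{u\in A^m}P_{\eta,s}(u)^\gamma P_z(u)^{1-\gamma}.$$

By Hölder's inequality $b_m\le1$, with equality exactly when the two processes agree on $A^m$. The sets of triples $(\eta,s,z)$ giving equality are compact and decrease with $m$. By Lemma 1 their intersection is empty, so one of them is empty. For that $m$, continuity gives $b=\max b_m<1$.

Summing over one block of length $m$ at a time, starting from the end, yields $E_z(P_\eta/P_z)^\gamma\le b^{\lfloor n/m\rfloor}$ for every $\eta$. By (7),

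$$E_z(\hat P_M/P_z)^\gamma\le K(n+1)^{rk}\,b^{\lfloor n/m\rfloor}.\qquad\square$$

**Proof of Lemma 2.** The estimator maximizes $(n+1)^{-\lambda q}\hat P_M$. Since $\hat P_F\ge\max\{P,\alpha^{-n}\}$, a selected machine satisfies

$$1\ge\hat P_M\ge(n+1)^{\lambda(q-k)}\max\{P,\alpha^{-n}\}.$$

As $\lambda>\alpha-1\ge\log\alpha$, this forces $q\le k+n$. Moreover, Markov's inequality gives

$$P\{\hat P_M\ge(n+1)^{\lambda(q-k)}P\}\le(n+1)^{-\gamma\lambda(q-k)}\,E(\hat P_M/P)^\gamma.\tag{14}$$

There are finitely many machines in $\mathcal M$ with $q\le k$. For those that are not copies of $F$, the bound (14) is exponentially small by Lemma 4(b).

For $q>k$, apply (14) once to each class. By (4) and Lemma 4(a), the probability of selecting a machine with $q$ states is at most

$$a_q=q^{(\alpha-1)q}\,(K\log(n+1))^q\,(n+1)^{-\gamma\lambda(q-k)}.$$

By (12), for all large $n$ and all $q\le k+n$,

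$$\frac{a_{q+1}}{a_q}\le\frac{(e(q+1))^{\alpha-1}K\log(n+1)}{(n+1)^{\gamma\lambda}}\le\frac12 .$$

The sum over $k<q\le k+n$ is therefore at most $2a_{k+1}=O(n^{-\gamma\lambda}\log^{k+1}n)$, and $\gamma\lambda>1$. □

**Proof of Lemma 3.** Let $\delta>0$, to be chosen below. Call a state of a $q$-state machine *frequent* if $n_s\ge\delta n/q$. Call the machine *thin* on $x_1^n$ if it has fewer than $k$ frequent states. We show that thin machines fit badly, and that all other machines pay for the parameters of $k$ states.

*Thin machines.* If $k=1$, take $\delta=1$. Then no machine is thin, and we put $R=0$. If $k>1$, let $V(u)$ be the maximum of $\hat P_{M'}(u)$ over the finitely many machines $M'$ with fewer than $k$ states. By Lemma 4(b), there is an $m$ such that

$$\sum_{u\in A^m}V(u)^\gamma P_z(u)^{1-\gamma}\le\tfrac12\qquad\text{for all }z.$$

Cut $x_1^n$ into blocks $u_1,\dots,u_{\lfloor n/m\rfloor}$ of length $m$ and a remainder, and let $M$ be thin. A block $u$ emitted entirely from frequent states contributes a factor of at most $V(u)$ to $\hat P_M$. Indeed, the frequent states form a machine with fewer than $k$ states once the edges leaving them are redirected among them. There are at most $\delta n$ other blocks, and each contributes at most $1\le\alpha^mV(u)$. Thus every thin machine satisfies

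$$Q_M\le\hat P_M\le R,\qquad\text{where }R=\alpha^{m\delta n}\prod_iV(u_i).$$

Choose $\delta$ so that $\alpha^{m\delta}=2^{1/(2m)}$. Summing over the remainder and then block by block, we get

$$E(R/P)^\gamma\le\alpha^{m\delta n}\,\alpha^m\,2^{-\lfloor n/m\rfloor}\le K2^{-n/(2m)}.\tag{15}$$

*Other machines.* If $M$ is not thin and $B_\nu$ occurs, at least $k$ coordinates of $\nu$ exceed $\delta n/(2q)$. Apply (6) and Lemma 4(a), and sum over these $\nu$. There are at most $2^q$ choices of the $k$ coordinates, and the sum over each coordinate is a geometric series. Hence

$$E[(Q_M/P)^\gamma;\,M\text{ not thin}]\le K^q\sum_\nu\prod_s\nu_s^{-\gamma r}\le K^q\Big(\frac{2q}{\delta n}\Big)^{\gamma rk}\le K^qn^{-\gamma rk}.\tag{16}$$

By (1), $2^{-l_{\rm SP}}\le\max_MQ_M/j(M)$. Bound all thin machines by $R$, and bound the maximum over the others by a sum over classes. Then (3), (4), (15) and (16) give

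$$E\big(2^{-l_{\rm SP}}/P\big)^\gamma\le K2^{-n/(2m)}+n^{-\gamma rk}\sum_{q\ge1}K^qq^{(\alpha-1-\gamma\alpha)q}\le Kn^{-\gamma rk}.$$

The series converges by (12), and the first term is absent when $k=1$. Jensen's inequality now yields

$$\gamma\,(nH_n-E[l_{\rm SP}])\le\log K-\gamma rk\log n.\qquad\square$$

## 4. Discussion

Lemma 4 and the union bound in the proof of Lemma 2 replace the three-case error analysis of Weinberger and Feder, including their appendix. Strong consistency of (8) follows from Lemma 2 and the Borel–Cantelli lemma. The penalty per state may be any multiple of $\log n$ greater than $(\alpha-1)\log n$, compared with $(2\alpha+1)\log n$ in the original. Their question about the minimum description length penalty, $\frac12(\alpha-1)\log n$, is not settled here.

Dispensing with refinements also avoids a difficulty. Lemma 4 of Weinberger and Feder asserts that a machine which neither refines $F$ nor has its next-state function up to a permutation fits worse than $F$ by a fixed amount per letter, except with exponentially small probability. Let $F$ be a binary first-order Markov machine with positive letter probabilities, started at 0. Let $M$ be the second-order machine started at 11. Then $M$ is not a refinement, because its state 11 accompanies state 0 of $F$ at first and state 1 later. Yet $\hat P_M\ge P/K$, while $\hat P_F\le nP$ with probability tending to 1, so that assertion fails for $M$. Our proof treats this machine like any other with more than $k$ states.

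Lemma 2 and (10) do not involve the header in (1), whereas Lemma 3 uses it through (3). If the header is changed, for example by listing only one machine from each class, (3) can fail. For such variants we claim (9) only for almost every parameter of $F$. To prove this, let the header lengths $h(M)$ satisfy Kraft's inequality, and put $G=\sum_M2^{-h(M)}Q_M$. Under $Q_F$, the ratio $G/Q_F$ is a nonnegative martingale with mean at most 1. Hence $Y=\sup_n\log^+(G/Q_F)$ satisfies $Q_F\{Y>t\}\le2^{-t}$. Since $Q_F$ is a Dirichlet mixture of the sources on $F$, we have $EY<\infty$ for almost every parameter. Finally $l_{\rm SP}\ge-\log Q_F-Y$, and (11) gives (9).

## Appendix

**Proof of (5)–(7).** Let $t_a\ge0$, $a\in A$, be real numbers with sum $t$. Put $L=\prod_a(t_a/t)^{t_a}$, where a factor with exponent zero equals 1. Write $\asymp$ for equality up to constant factors. For fixed $b>0$, Stirling's formula gives $\Gamma(y+b)\asymp y^ye^{-y}(y+1)^{b-1/2}$, uniformly in $y\ge0$. Hence the mean of $\prod_av(a)^{t_a}$ under the Dirichlet$(\beta,\dots,\beta)$ law is

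$$\frac{\Gamma(\alpha\beta)\prod_a\Gamma(t_a+\beta)}{\Gamma(\beta)^\alpha\,\Gamma(t+\alpha\beta)}\asymp L\,D\,(t+1)^{-r},\qquad D=\prod_a\Big(\frac{t_a+1}{t+1}\Big)^{\beta-1/2}\le1.\tag{17}$$

With $t_a=n_{sa}$, the product over the states of the left side is $Q_M$, and the product of the factors $L$ is $\hat P_M$. This proves (6). Taking instead $\beta=\frac12$ and $t_a=\gamma n_{sa}$ proves (7).

For $\beta=\frac12$ we have $D=1$, and (5) follows from $\hat P_F\ge P$. For $\beta=1$, let $p_*=\min_{a,z}p(a|z)>0$. Fix a state $z$ of $F$ and take $t_a=n_{za}$. It suffices to show that

$$LD\ge K^{-1}\prod_ap(a|z)^{t_a}.$$

If every $t_a\ge tp_*/2$, then $D\ge(p_*/2)^{\alpha/2}$, and the claim follows because $L$ is the maximized likelihood. Otherwise Pinsker's inequality gives $L\ge e^{tp_*^2/2}\prod_ap(a|z)^{t_a}$, and the claim follows from $D\ge(t+1)^{-\alpha/2}$. □

## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inform. Theory* **66**; arXiv:1904.02291.

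Barron, A.R. and T.M. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

Brinda, W.D. and J.M. Klusowski (2018). Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087.

Csiszár, I., T.M. Cover and B. Choi (1987). Conditional limit theorems under Markov conditioning. *IEEE Trans. Inform. Theory* **33**, 788–801.

Csiszár, I. and P.C. Shields (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* **28**, 1601–1619.

Dębowski, Ł. (2020). Bounds for algorithmic mutual information and a unifilar order estimator. arXiv:2011.12845.

Kieffer, J.C. (1993). Strongly consistent code-based identification and order estimation for constrained finite-state model classes. *IEEE Trans. Inform. Theory* **39**, 893–902.

Krichevsky, R.E. and V.K. Trofimov (1981). The performance of universal encoding. *IEEE Trans. Inform. Theory* **27**, 199–207.

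Liu, C.-C. and P. Narayan (1994). Order estimation and sequential universal data compression of a hidden Markov source by the method of mixtures. *IEEE Trans. Inform. Theory* **40**, 1167–1180.

Rissanen, J. (1986a). Stochastic complexity and modeling. *Ann. Statist.* **14**, 1080–1100.

Rissanen, J. (1986b). Complexity of strings in the class of Markov sources. *IEEE Trans. Inform. Theory* **32**, 526–532.

van Handel, R. (2011). On the minimal penalty for Markov order estimation. *Probab. Theory Related Fields* **150**; arXiv:0908.3666.

Walker, S. and N.L. Hjort (2001). On Bayesian consistency. *J. Roy. Statist. Soc. Ser. B* **63**, 811–821.

Weinberger, M.J. and M. Feder (1994). Predictive stochastic complexity and model estimation for finite-state processes. *J. Statist. Plann. Inference* **39**, 353–372.

Weinberger, M.J., A. Lempel and J. Ziv (1992). A sequential algorithm for the universal coding of finite memory sources. *IEEE Trans. Inform. Theory* **38**, 1002–1014.

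Weinberger, M.J., N. Merhav and M. Feder (1994). Optimal sequential probability assignment for individual sequences. *IEEE Trans. Inform. Theory* **40**, 384–396.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180–2210.
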